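\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\hv}{\widehat{V}}
\newcommand{\hq}{\widehat{Q}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hcT}{\widehat{\mathcal{T}}}
\newcommand{\hpb}{\widehat{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
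\newcommand{\op}{\mathrm{op}}

\title{Nearly Minimax Optimal Offline Reinforcement Learning without a Reference Function: A Short Proof for Linear MDPs and Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-weighted pessimistic value iteration learns a near-optimal policy for a linear Markov decision process (MDP) from offline data. Its nearly minimax optimal guarantee, due to \citet{xiong2023}, was proved by splitting each value estimate around the optimal value function, which ties the concentration argument to the accuracy of the algorithm. We give a short proof that does not use this split. Under the coverage assumption of the theorem, the bonus is small whether or not the estimates are accurate. The whole class of pessimistic value functions therefore concentrates as if it had $d$ parameters rather than $d^2$. One lemma to this effect handles every regression in the algorithm. It rests only on the scalar Bernstein inequality, the matrix Chernoff bound and the volume bound for nets. We recover the full theorem for the same algorithm, with explicit constants, as well as its version for zero-sum Markov games. If the offset in the variance estimator is dropped or capped at one, the sample size requirement falls from $\tilde\Omega(d^2H^6/\kappa)$ to $\tilde\Omega((dH^4+d^2H^2)/\kappa)$, where $d$ is the dimension, $H$ the horizon and $\kappa$ the coverage constant.
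\end{abstract}

\section{Introduction}
In offline reinforcement learning (RL), a learner must choose a policy from a fixed collection of trajectories. A standard method is pessimistic value iteration (PEVI), which fits each Bellman update by least squares and subtracts a bonus that covers the error of the fit \citep{jin2021}. The loss of the resulting policy is controlled by the bonuses along an optimal trajectory, so the task of the analysis is to justify a small bonus.

For linear MDPs, \citet{xiong2023} justified a variance-weighted bonus of radius $\tilde O(\sqrt d)$, which matches their lower bound up to logarithms. The obstacle is that the regression target at one step is computed from the same trajectories as the regression itself. A single union bound over all possible targets gives radius $\tilde O(d)$. They avoid this loss by comparing the target with the optimal value function and proving that the difference is small. That proof needs the bonuses at later steps to be valid already, so concentration and accuracy are established together, in an induction that tracks failure probabilities. The induction is run once for a pilot estimate and again for the final one. This suggests a question:
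\begin{center}
\textit{Does the radius $\tilde O(\sqrt d)$ hold uniformly over pessimistic value functions, accurate or not?}
\end{center}
It does, and this shortens the analysis considerably. The paper makes three contributions.
\begin{itemize}[leftmargin=*]
\item We prove a uniform concentration lemma with radius $\tilde O(\sqrt d)$ (Lemma~\ref{lem:uniform}). Its proof involves no optimal value function, no martingale and no induction.
\item We deduce the main theorem of \citet[Theorem~2]{xiong2023} at full strength (Theorem~\ref{thm:main}). Beyond the lemma, this takes only the usual pessimism argument and a triangle inequality for standard deviations. The pilot run is the case of constant weights and needs no separate analysis.
\item The same proof gives their guarantee for two-player zero-sum Markov games (Theorem~\ref{thm:mg}).
\end{itemize}
We do not revisit their lower bounds or their side results for the unweighted algorithms.

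\subsection{Related Work}
\textbf{Offline RL with Linear Function Approximation.} The parametric covering of value functions is from \citet{jin2020}. The pessimism argument that we reproduce is from \citet{jin2021}, and from \citet{zhong2022} for games. Variance weighting was developed for RL by \citet{zhou2021} and brought to the offline setting by \citet{min2021} and \citet{yin2022}. The algorithms analyzed here, and the form of their guarantees, are those of \citet{xiong2023}.

\textbf{Reference-Advantage Decomposition.} Splitting an estimate around the optimal value function goes back at least to \citet{azar2017}. The later analyses known to us that recover or extend the bound of \citet{xiong2023} keep this device. They include \citet{di2024} for nonlinear classes, \citet{liu2024} for robust MDPs and \citet{zhang2024} for risk-sensitive objectives. In the online setting, \citet{zhao2026} run a deterministic induction on one concentration event, as we do, but split every regression target around the optimal value function or its square.

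\textbf{Borrowed Tools.} Our covering argument is a two-level instance of chaining \citep{dudley1967}. The principle that a rich class is harmless when its members are small also underlies \citet{xiong2023}; we apply it to a different remainder. Value functions without bonuses have metric entropy $\tilde O(d)$, which \citet{zanette2020,zanette2021} exploit by designing bonus-free algorithms. Conditioning on the state-action pairs of one step appears in \citet[Section~6.1]{xiong2023} for finite feature sets. Controlling the range term of a Bernstein inequality by the leverage is done in \citet{hu2022} and \citet{zhou2022}.

\section{Offline Linear MDPs}
\textbf{Notations.} We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\infty$ for the Euclidean, operator and supremum norms, and $\|u\|_A=\sqrt{u^\top Au}$. The projection of $y$ onto $[0,c]$ is $\{y\}_{[0,c]}$. Inequalities between functions are pointwise. The symbols $\tilde O$ and $\tilde\Omega$ hide constants and logarithms. As usual, we assume that the functions we integrate are measurable and that maxima over actions are attained.

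\textbf{Markov Decision Process.} An episodic MDP has states $\cS$, actions $\cA$, horizon $H$, kernels $\Pb_h$ and deterministic rewards $r_h\in[0,1]$. Write $z=(x,a)$. For bounded $f:\cS\to\RR$, let $\Pb_hf(z)$ and $\var_hf(z)$ be the mean and variance of $f$ under $\Pb_h(\cdot|z)$, and put
\[
\cT_hf=r_h+\Pb_hf,\qquad \VV_hf=\max\{1,\var_hf\}.
\]
Let $\langle Q,\pi_h\rangle(x)=\Eb_{a\sim\pi_h(\cdot|x)}Q(x,a)$. The values of a policy $\pi$ satisfy $V^\pi_{H+1}=0$ and $V_h^\pi=\langle\cT_hV^\pi_{h+1},\pi_h\rangle$. We fix an optimal policy $\pi^*$, with values $V_h^*$.

\begin{definition}[Linear MDP]\label{def:linear}
An MDP is linear with known features $\phi:\cS\times\cA\to\RR^d$, $\|\phi\|\le1$, if $r_h(z)=\phi(z)^\top\theta_h$ and $\Pb_h(\cdot|z)=\phi(z)^\top\mu_h(\cdot)$. Here $\|\theta_h\|\le\sqrt d$, and the vector of signed measures $\mu_h$ satisfies $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for bounded $f$.
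\end{definition}
The last condition is the customary meaning of $\|\mu_h(\cS)\|\le\sqrt d$, and is how \citet[Lemmas~1 and~3]{xiong2023} use it.

\textbf{Offline RL.} The dataset $\cD$ consists of $K$ independent trajectories of a behavior policy. Trajectory $\tau$ visits $z_h^\tau=(x_h^\tau,a_h^\tau)$ at step $h$, and we set $\phi_h^\tau=\phi(z_h^\tau)$ and $r_h^\tau=r_h(z_h^\tau)$. The dataset $\cD'$ is an independent copy of $\cD$.

\begin{assumption}\label{ass:cover}
The coverage constant $\kappa=\min_{h\in[H]}\lambda_{\min}(\Eb[\phi_h^\tau(\phi_h^\tau)^\top])$ is positive.
\end{assumption}

\section{Preliminaries and the Main Obstacle}
\textbf{Weighted PEVI.} Given weights $\sigma_h:\cS\times\cA\to[1,H]$ and a regularizer $\lambda\in(0,1]$, define
\[
G_h=\sum_{\tau=1}^K\frac{\phi_h^\tau(\phi_h^\tau)^\top}{\sigma_h^2(z_h^\tau)},\qquad
\Sigma_h=G_h+\lambda I,\qquad
\hcT_hf(z)=\phi(z)^\top\Sigma_h^{-1}\sum_{\tau=1}^K\phi_h^\tau\,\frac{r_h^\tau+f(x_{h+1}^\tau)}{\sigma_h^2(z_h^\tau)}.
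\]
Let $\hpb_hf$ be the last expression with the rewards removed. Algorithm~\ref{alg:pevi} is the resulting value iteration.

\begin{algorithm}[ht]
\caption{Weighted PEVI$(\cD,\sigma,\lambda,\beta)$}\label{alg:pevi}
\begin{algorithmic}[1]
\STATE $\hv_{H+1}\leftarrow0$.
\FOR{$h=H,\dots,1$}
\STATE $\Gamma_h\leftarrow\beta\|\phi\|_{\Sigma_h^{-1}}$ and $\hq_h\leftarrow\{\hcT_h\hv_{h+1}-\Gamma_h\}_{[0,H-h+1]}$.
\STATE Let $\hpi_h$ be greedy for $\hq_h$, and set $\hv_h\leftarrow\max_a\hq_h(\cdot,a)$.
\ENDFOR
\STATE \textbf{Output:} $\hpi$ and $\hv$.
\end{algorithmic}
\end{algorithm}

\textbf{Parameters.} Throughout, $\delta\in(0,1)$ and
\[
\iota=\log(250HK/\delta),\qquad \beta=30\sqrt{d\iota},\qquad \rho=H\sqrt{2/(K\kappa)}.
\]
Our requirement on the sample size is
\begin{equation}\label{eq:K}
K\ge\frac{2\beta^2H^2(16H^2+d)}{\kappa},\qquad\text{which implies}\qquad
\beta\rho\le\min\Big\{\frac1{4H},\frac1{\sqrt d}\Big\}.
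\end{equation}
We will see that $\beta\rho$ bounds every bonus.

\textbf{Temporal Dependency.} Pessimism requires $|\hcT_h\hv_{h+1}-\cT_h\hv_{h+1}|\le\Gamma_h$. Since $\hv_{h+1}$ depends on the states $x_{h+1}^\tau$, a bound for a fixed function does not apply. The iterate $\hv_h$ has the form
\[
V_{w,M}(x)=\max_a\big\{\phi(x,a)^\top w-\|M\phi(x,a)\|\big\}_{[0,H-h+1]}
\]
with $M=\beta\Sigma_h^{-1/2}$. This family has $d+d^2$ parameters, and the $d^2$ entries of $M$ cause the extra factor $\sqrt d$ in a direct union bound.

\section{Two-Scale Covering Under Linear Function Approximation}
Coverage alone forces $\|M\|_\op\le1/\sqrt d$, so it is enough to consider
\[
\cV_h=\big\{V_{w,M}:\ \|w\|\le\sqrt K,\ \|M\|_\op\le1/\sqrt d\big\},\qquad \cV_{H+1}=\{0\}.
\]
Round $(w,M)$ to a point $(w',M')$ of a fine net and write
\[
V_{w,M}=\underbrace{V_{w',0}}_{d\text{ parameters}}
+\underbrace{(V_{w',M'}-V_{w',0})}_{d+d^2\text{ parameters, size }1/\sqrt d}
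+\underbrace{(V_{w,M}-V_{w',M'})}_{\text{rounding error}}.
\]
Up to logarithms, a union bound costs $\sqrt d$ for the first term and $\sqrt{d^2}/\sqrt d=\sqrt d$ for the second. To state the result, we measure the noise of a target against the weights by
\[
s_h(f)=\sup_z\frac{\sqrt{\var_hf(z)}}{\sigma_h(z)}.
\]
This is a seminorm, and $s_h(f)\le\|f\|_\infty$ because $\sigma_h\ge1$.

\begin{lemma}[Uniform Concentration]\label{lem:uniform}
Suppose that Assumption~\ref{ass:cover} and \eqref{eq:K} hold and that the weights are deterministic. With probability at least $1-\delta/4$, the following hold for all $h\in[H]$ and all $\lambda\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item $\Gamma_h\le\beta\rho$ and $\hv_h\in\cV_h$.
\item If $V\in\cV_{h+1}$, $f\in\{V,\,V^2/(2H)\}$ and $s_h(f)\le4$, then
$|\hcT_hf-\cT_hf|\le\Gamma_h$ and $|\hpb_hf-\Pb_hf|\le\Gamma_h$.
\end{enumerate}
\end{lemma}

This is the only probabilistic estimate in the paper. Together with the usual pessimism argument, it gives a guarantee for any weights that dominate the variance of $V^*$.

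\begin{theorem}[Weighted PEVI]\label{thm:pevi}
In the setting of Lemma~\ref{lem:uniform}, suppose that $s_h(V^*_{h+1})\le3$ for all $h$. Let $U_h(x)=2\sum_{j=h}^H\Eb_{\pi^*}[\Gamma_j(z_j)\mid x_h=x]$. On the event of that lemma, for all $h$,
\[
V_h^*-U_h\le\hv_h\le V_h^{\hpi}\le V_h^*\qquad\text{and}\qquad U_h\le1/2.
\]
\end{theorem}
Both statements are proved in Appendix~\ref{app:pevi}.

\textbf{Compared to the reference-advantage decomposition.} In \citet{xiong2023}, the small term is $\hv_{h+1}-V^*_{h+1}$. It accumulates the errors of all later steps, and it is small only if the algorithm has succeeded there. Our small term is the effect of a single bonus, and it is small by the definition of $\cV_{h+1}$. This is why concentration can be settled before anything is known about accuracy.

\section{Estimate the Variance Weights}
It remains to find suitable weights. The constant weights $\sigma_h\equiv H$ always satisfy the hypothesis of Theorem~\ref{thm:pevi}. With these weights and regularizer $1/H^2$, we have $\Sigma_h=\Lambda_h/H^2$, where $\Lambda_h=\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top+I$. Algorithm~\ref{alg:pevi} is then unweighted PEVI with regularizer $1$ and bonus $H\beta\|\phi\|_{\Lambda_h^{-1}}$. This is exactly the pilot algorithm LinPEVI-ADV of \citet{xiong2023}, so their full procedure can be written as Algorithm~\ref{alg:plus}.

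\begin{algorithm}[ht]
\caption{LinPEVI-ADV+ \citep{xiong2023}}\label{alg:plus}
\begin{algorithmic}[1]
\STATE \textbf{Input:} datasets $\cD,\cD'$, regularizers $\lambda,\lambda'$, offset $\varepsilon$.
\STATE Let $V'$ be the value functions returned by Weighted PEVI$(\cD',\sigma\equiv H,1/H^2,\beta)$.
\STATE With $\hpb'_h$ denoting unweighted ridge regression on $\cD'$ with regularizer $\lambda'$, set
\[
B_h=\big\{\hpb_h'(V_{h+1}')^2\big\}_{[0,H^2]}-\big\{\hpb_h'V_{h+1}'\big\}_{[0,H]}^2,\qquad
\hs_h^2=\max\{1,B_h-\varepsilon\}.
\]
\STATE \textbf{Output:} the policy $\hpi$ returned by Weighted PEVI$(\cD,\hs,\lambda,\beta)$.
\end{algorithmic}
\end{algorithm}

\textbf{Variance Estimator.} The weights need only be correct up to a constant factor. Lemma~\ref{lem:uniform} already covers both regressions in $B_h$, and Theorem~\ref{thm:pevi} places $V'$ within $1/2$ of $V^*$. These facts give the main result, proved in Appendix~\ref{app:main}.

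\begin{theorem}[LinPEVI-ADV+]\label{thm:main}
Suppose that Assumption~\ref{ass:cover} and \eqref{eq:K} hold. Let $\lambda,\lambda'\in(0,1]$ and $\varepsilon\in[0,1]$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:plus} satisfies, for all $x\in\cS$,
\[
V_1^*(x)-V_1^{\hpi}(x)\le120\sqrt{d\iota}\,\sum_{h=1}^H\Eb_{\pi^*}\Big[\|\phi(x_h,a_h)\|_{\Sigma_h^{*-1}}\,\Big|\,x_1=x\Big],
\]
where $\Sigma_h^*=\sum_{\tau=1}^K\phi_h^\tau(\phi_h^\tau)^\top/[\VV_hV_{h+1}^*](z_h^\tau)+\lambda I$.
\end{theorem}

\textbf{Interpretation of the result.} Theorem~2 of \citet{xiong2023} takes $\lambda=1/H^2$, $\varepsilon=\tilde O(dH^3/\sqrt{K\kappa})$ and $K\ge\tilde\Omega(d^2H^6/\kappa)$. Such a $K$ satisfies \eqref{eq:K} and makes $\varepsilon\le1$, so their theorem is a special case of Theorem~\ref{thm:main}. One may also take $\varepsilon=0$. The algorithm then needs no knowledge of $\kappa$, and $K\ge\tilde\Omega((dH^4+d^2H^2)/\kappa)$ suffices.

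\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \citet{xiong2023} & This paper\\ \hline
Noise of a fixed target & two self-normalized martingale bounds & scalar Bernstein inequality\\ \hline
Dependent target & split around $V^*$ & drop the bonus\\ \hline
Induction over $h$ & tracks failure probabilities & deterministic\\ \hline
Pilot run & separate theorem & case $\sigma\equiv H$ of Theorem~\ref{thm:pevi}\\ \hline
Moment regressions & further covering argument & same event as the pilot run\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\textbf{Compared to the original proof.} Table~\ref{tab:compare} lists the differences. Our argument also avoids two side conditions carried by lemmas that the original proof quotes. The Bernstein-type bound of \citet{zhou2021} has an additive term of order $H$ in this application, which is $\tilde O(\sqrt d)$ only when $H=\tilde O(\sqrt d)$. In our proof that term is multiplied by the small factor $\rho$. The covariance bound of \citet{min2021} asks for $K\ge\tilde\Omega(\kappa^{-2})$, whereas the matrix Chernoff bound needs only $K\ge\tilde\Omega(\kappa^{-1})$.

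\section{Extension to Linear Two-player Zero-sum Markov Games}
Now let $z=(x,a,b)$, where a minimizing player chooses $b\in\cB$. Definition~\ref{def:linear} and Assumption~\ref{ass:cover} are read with this $z$. We assume that the stage games have equilibria, as they do for finite action sets. Let $(\pi^*,\nu^*)$ be a Nash equilibrium from every state and step, with values $V_h^*$. Put $V_h^{\pi,*}=\min_\nu V_h^{\pi,\nu}$ and $V_h^{*,\nu}=\max_\pi V_h^{\pi,\nu}$, so that $V_h^{\pi,*}\le V_h^*\le V_h^{*,\nu}$.

LinPMVI-ADV+ \citep[Appendix~B]{xiong2023} runs two copies of Algorithm~\ref{alg:plus}, with $\max_a$ replaced by the value of the stage game. The lower copy subtracts its bonuses and produces $\underline Q_h,\underline V_h$. The upper copy adds its bonuses and produces $\overline Q_h,\overline V_h$. Each copy has its own pilot run and weights. If $(\hpi_h,\nu_h')$ and $(\pi_h',\hnu_h)$ are equilibria of $\underline Q_h$ and $\overline Q_h$ respectively, the output is $(\hpi,\hnu)$.

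\begin{theorem}[LinPMVI-ADV+]\label{thm:mg}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$, for every initial state $x_1=x$,
\[
V_1^{*,\hnu}(x)-V_1^{\hpi,*}(x)\le120\sqrt{d\iota}\,\Big(\sup_\nu\sum_{h=1}^H\Eb_{\pi^*,\nu}\|\phi(z_h)\|_{\Sigma_h^{*-1}}+\sup_\pi\sum_{h=1}^H\Eb_{\pi,\nu^*}\|\phi(z_h)\|_{\Sigma_h^{*-1}}\Big).
\]
\end{theorem}
Since $\kappa\le1$, this contains Theorem~5 of \citet{xiong2023}, where $0<\lambda<\kappa$. The proof is in Appendix~\ref{app:mg}.

\section{Conclusion}
Under feature coverage, the bonus has many parameters but too small an amplitude to affect the order of uniform concentration. Covering it at its own scale removes the need for a reference function. The nearly minimax optimal guarantees for offline linear MDPs and Markov games then follow from one lemma and the standard pessimism argument.

\appendix

\section{Proofs for Weighted PEVI}\label{app:pevi}
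The only outside results used in the proofs are the three standard facts in Appendix~\ref{app:tech}.

\subsection{Proof of Lemma~\ref{lem:uniform}}
\begin{proof}
Fix $h$. It suffices to show that (a) and (b) fail at this step with probability at most $\delta/(4H)$. Write $\sigma_\tau=\sigma_h(z_h^\tau)$ and $L=\sqrt{d\iota}\ge1$. Then $\beta=30L$, and \eqref{eq:K} gives
\begin{equation}\label{eq:small}
4\rho HL\le1,\qquad 8\rho\sqrt d\,L\le1,\qquad K\kappa\ge8d\iota.
\end{equation}

\textbf{Coverage.} By Lemma~\ref{lem:chernoff} and $\sigma_\tau\le H$, we have $G_h\succeq\frac{K\kappa}{2H^2}I=\rho^{-2}I$, except with probability $de^{-d\iota}\le e^{-\iota}$. Condition on pairs $(z_h^\tau)_{\tau\le K}$ for which this holds. Since the trajectories are independent, the next states $x_{h+1}^\tau$ are now independent with laws $\Pb_h(\cdot|z_h^\tau)$. The vectors $\psi_\tau=G_h^{-1/2}\phi_h^\tau/\sigma_\tau$ are fixed, and
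\begin{equation}\label{eq:psi}
\|\psi_\tau\|\le\rho,\qquad \sum_\tau\psi_\tau\psi_\tau^\top=I,\qquad\text{hence}\qquad
\Big\|\sum_\tau\psi_\tau y_\tau\Big\|\le\|y\|\le\sqrt K\|y\|_\infty\quad(y\in\RR^K).
\end{equation}
We have $\hv_h=V_{w,M}$ with $M=\beta\Sigma_h^{-1/2}$ and $w=\Sigma_h^{-1}G_h^{1/2}\sum_\tau\psi_\tau y_\tau$, where $y_\tau=(r_h^\tau+\hv_{h+1}(x_{h+1}^\tau))/\sigma_\tau\in[0,H]$. Thus $\Gamma_h\le\|M\|_\op\le\beta\rho\le1/\sqrt d$ and $\|w\|\le\rho H\sqrt K\le\sqrt K$. This proves (a).

\textbf{The regression error.} Define the linear map
\[
Z(f)=\sum_\tau\psi_\tau\,\frac{f(x_{h+1}^\tau)-\Pb_hf(z_h^\tau)}{\sigma_\tau}.
\]
A function $f$ as in (b) has values in $[0,H-1]$, so $\cT_hf=\phi^\top v$ with $\|v\|\le H\sqrt d$. Substituting this into the definition of $\hcT_h$ gives $\hcT_hf-\cT_hf=\phi^\top\Sigma_h^{-1}(G_h^{1/2}Z(f)-\lambda v)$. By Cauchy--Schwarz and $\Sigma_h\succeq G_h\succeq\rho^{-2}I$,
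\[
|\hcT_hf-\cT_hf|\le\big(\|Z(f)\|+\rho H\sqrt d\big)\|\phi\|_{\Sigma_h^{-1}}\le\big(\|Z(f)\|+L\big)\|\phi\|_{\Sigma_h^{-1}}.
\]
Removing the rewards gives the same bound for $|\hpb_hf-\Pb_hf|$. It remains to show that $\|Z(f)\|\le29L$, a claim that does not involve $\lambda$.

\textbf{One function.} Fix a bounded $g$ and a vector $u$ with $\|u\|\le1$. By \eqref{eq:psi}, $u^\top Z(g)$ is a sum of independent centered terms, each at most $2\rho\|g\|_\infty$ in absolute value, with total variance at most $s_h(g)^2$. Also, $\|Z(g)\|\le2\max_uu^\top Z(g)$ when $u$ ranges over a $1/2$-net of the unit ball. Lemmas~\ref{lem:bernstein} and~\ref{lem:net} therefore give, for each $t>0$,
\begin{equation}\label{eq:one}
\|Z(g)\|\le3s_h(g)\sqrt t+4\rho\|g\|_\infty t\qquad\text{except with probability }5^de^{-t}.
\end{equation}

\textbf{Two scales.} Let $f_{w,M}$ denote either of the two families $V_{w,M}$ and $V_{w,M}^2/(2H)$, where $V_{w,M}\in\cV_{h+1}$. Clipping, maximizing over $a$, and the map $y\mapsto y^2/(2H)$ on $[0,H]$ are $1$-Lipschitz, so
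\begin{equation}\label{eq:lip}
\|f_{w,M}-f_{w',M'}\|_\infty\le\|w-w'\|+\|M-M'\|_\op.
\end{equation}
Fix $K^{-1/2}$-nets of the balls $\{\|w\|\le\sqrt K\}$ and $\{\|M\|_\op\le1/\sqrt d\}$, with at most $(3K)^d$ and $(3K)^{d^2}$ points. Given $f=f_{w,M}$, take the nearest net points $w',M'$ and write $f=g_1+g_2+g_3$, where
\[
g_1=f_{w',0},\qquad g_2=f_{w',M'}-f_{w',0},\qquad g_3=f_{w,M}-f_{w',M'}.
\]
Apply \eqref{eq:one} to every possible $g_1$ with $t=d\iota=L^2$, and to every possible $g_2$ with $t=2d^2\iota=2dL^2$. Counting both families and the coverage event, the total failure probability is at most
\[
e^{-\iota}+2(15Ke^{-\iota})^d+2(15Ke^{-\iota})^{2d^2}\le61Ke^{-\iota}\le\delta/(4H).
\]
Suppose that no failure occurs and that $s_h(f)\le4$. By \eqref{eq:lip},
\[
s_h(g_1)\le s_h(f)+\|f-g_1\|_\infty\le6,\qquad s_h(g_2)\le\|g_2\|_\infty\le1/\sqrt d,\qquad \|g_3\|_\infty\le2/\sqrt K.
\]
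Using \eqref{eq:one} and \eqref{eq:small} for $g_1$ and $g_2$, and \eqref{eq:psi} for $g_3$, we obtain
\begin{align*}
\|Z(g_1)\|&\le18L+4\rho HL^2\le19L,\\
\|Z(g_2)\|&\le3\sqrt2\,L+8\rho\sqrt d\,L^2\le6L,\\
\|Z(g_3)\|&\le2\sqrt K\|g_3\|_\infty\le4L.
\end{align*}
These add up to $29L$, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pevi}}
\begin{proof}
Lemma~\ref{lem:uniform}(a) and \eqref{eq:K} give $U_h\le2H\beta\rho\le1/2$. The other inequalities are trivial at step $H+1$. Assume them at step $h+1$. Then $\|\hv_{h+1}-V^*_{h+1}\|_\infty\le1/2$, so $s_h(\hv_{h+1})\le4$. Since $\hv_{h+1}\in\cV_{h+1}$, Lemma~\ref{lem:uniform}(b) places $\hcT_h\hv_{h+1}-\Gamma_h$ between $\cT_h\hv_{h+1}-2\Gamma_h$ and $\cT_h\hv_{h+1}$. The latter lies in $[0,H-h+1]$, so clipping preserves both bounds:
\begin{equation}\label{eq:sandwich}
\cT_h\hv_{h+1}-2\Gamma_h\le\hq_h\le\cT_h\hv_{h+1}.
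\end{equation}
The induction hypothesis and the greediness of $\hpi_h$ now give
\begin{align*}
\hv_h&=\langle\hq_h,\hpi_h\rangle\le\langle\cT_hV^{\hpi}_{h+1},\hpi_h\rangle=V_h^{\hpi}\le V_h^*,\\
\hv_h&\ge\langle\hq_h,\pi_h^*\rangle\ge\langle\cT_hV^*_{h+1}-\Pb_hU_{h+1}-2\Gamma_h,\pi_h^*\rangle=V_h^*-U_h.\qedhere
\end{align*}
\end{proof}

\section{Proof for LinPEVI-ADV+}\label{app:main}
\subsection{Accuracy of the Weights}
\begin{lemma}[Variance Estimator]\label{lem:variance}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta/4$ over $\cD'$, we have $\sqrt{\var_hV^*_{h+1}}\le3\hs_h$ and $\hs_h^2\le4\VV_hV^*_{h+1}$ for all $h$.
\end{lemma}
\begin{proof}
Work on the event of Lemma~\ref{lem:uniform} for $\cD'$ and the weights $\sigma\equiv H$. For these weights, every $f$ with values in $[0,H]$ has $s_h(f)\le1$, and $\hpb_h'$ is the operator $\hpb_h$ with regularizer $\lambda'/H^2$. Write $V'=V'_{h+1}$ and $V^*=V^*_{h+1}$. The lemma gives
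\[
|\hpb_h'V'-\Pb_hV'|\le\beta\rho,\qquad |\hpb_h'(V')^2-\Pb_h(V')^2|\le2H\beta\rho.
\]
Clipping does not increase these errors, so $|B_h-\var_hV'|\le4H\beta\rho\le1$. As $0\le\varepsilon\le1\le\hs_h$, it follows that
\[
\var_hV'\le\hs_h^2+2\le3\hs_h^2,\qquad \hs_h^2\le1+\var_hV'.
\]
By Theorem~\ref{thm:pevi}, $|\sqrt{\var_hV'}-\sqrt{\var_hV^*}|\le\|V'-V^*\|_\infty\le1/2$. Hence
\[
\sqrt{\var_hV^*}\le\sqrt3\,\hs_h+\tfrac12\le3\hs_h,\qquad
\hs_h^2\le1+\big(\sqrt{\var_hV^*}+\tfrac12\big)^2\le4\VV_hV^*.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Condition on a dataset $\cD'$ for which the conclusion of Lemma~\ref{lem:variance} holds. The weights $\hs_h$ are then deterministic, take values in $[1,H]$, and satisfy $s_h(V^*_{h+1})\le3$. By Theorem~\ref{thm:pevi}, $V_1^*-V_1^{\hpi}\le U_1$, except with probability $\delta/4$ over $\cD$. The bound $\hs_h^2\le4\VV_hV^*_{h+1}$ gives $\Sigma_h\succeq\Sigma_h^*/4$. Therefore $2\Gamma_h\le4\beta\|\phi\|_{\Sigma_h^{*-1}}$, and $4\beta=120\sqrt{d\iota}$. The total failure probability is at most $\delta/2$.
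\end{proof}

\section{Proof for Markov Games}\label{app:mg}
\begin{proof}[Proof of Theorem~\ref{thm:mg}]
The proof of Lemma~\ref{lem:uniform} uses the form of $V_{w,M}$ only through its range and \eqref{eq:lip}. The value of a game is $1$-Lipschitz in the supremum norm of its payoff, so the lemma holds for games, with either sign of the bonus.

We next prove the analogue of Theorem~\ref{thm:pevi}, for any weights with $s_h(V^*_{h+1})\le3$. Let $\underline\Gamma_h$ and $\overline\Gamma_h$ be the bonuses of a lower and an upper run, and set
\[
\underline U_h(x)=2\sum_{j=h}^H\Eb_{\pi^*,\nu'}[\underline\Gamma_j(z_j)\mid x_h=x],\qquad
\overline U_h(x)=2\sum_{j=h}^H\Eb_{\pi',\nu^*}[\overline\Gamma_j(z_j)\mid x_h=x].
\]
On the respective events of Lemma~\ref{lem:uniform}, both are at most $1/2$, and we claim that
\begin{equation}\label{eq:mg}
V_h^*-\underline U_h\le\underline V_h\le V_h^{\hpi,*}\le V_h^*\le V_h^{*,\hnu}\le\overline V_h\le V_h^*+\overline U_h.
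\end{equation}
This is trivial at step $H+1$. If it holds at step $h+1$, both iterates are within $1/2$ of $V^*_{h+1}$, and the argument for \eqref{eq:sandwich} gives
\[
\cT_h\underline V_{h+1}-2\underline\Gamma_h\le\underline Q_h\le\cT_h\underline V_{h+1},\qquad
\cT_h\overline V_{h+1}\le\overline Q_h\le\cT_h\overline V_{h+1}+2\overline\Gamma_h.
\]
The pairs $(\hpi_h,\nu_h')$, $(\pi_h',\hnu_h)$ and $(\pi_h^*,\nu_h^*)$ are equilibria of $\underline Q_h$, $\overline Q_h$ and $\cT_hV^*_{h+1}$. Hence, for all policies $\pi$ and $\nu$,
\begin{align*}
\underline V_h&\le\langle\underline Q_h,\hpi_h\times\nu_h\rangle\le V_h^{\hpi,\nu},&
\underline V_h&\ge\langle\underline Q_h,\pi_h^*\times\nu_h'\rangle\ge\langle\cT_hV^*_{h+1},\pi_h^*\times\nu_h'\rangle-\underline U_h\ge V_h^*-\underline U_h,\\
\overline V_h&\ge\langle\overline Q_h,\pi_h\times\hnu_h\rangle\ge V_h^{\pi,\hnu},&
\overline V_h&\le\langle\overline Q_h,\pi_h'\times\nu_h^*\rangle\le\langle\cT_hV^*_{h+1},\pi_h'\times\nu_h^*\rangle+\overline U_h\le V_h^*+\overline U_h.
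\end{align*}
This proves \eqref{eq:mg}.

In particular, both pilot runs are within $1/2$ of $V^*$, so the proof of Lemma~\ref{lem:variance} applies to both sets of weights. Conditioning on $\cD'$ and applying \eqref{eq:mg} to the two final runs gives $V_1^{*,\hnu}-V_1^{\hpi,*}\le\underline U_1+\overline U_1$. As before, each bonus is at most $2\beta\|\phi\|_{\Sigma_h^{*-1}}$, which yields the stated bound. We used Lemma~\ref{lem:uniform} four times, so the failure probability is at most $\delta$.
\end{proof}

\section{Technical Lemmas}\label{app:tech}
\begin{lemma}[Bernstein's inequality; \citealp{blm2013}, Section~2.8]\label{lem:bernstein}
Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le b$ and $\sum_i\Eb X_i^2\le v$. For $t>0$, the probability that $\sum_iX_i>\sqrt{2vt}+bt$ is at most $e^{-t}$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound; \citealp{tropp2012}, Theorem~1.1]\label{lem:chernoff}
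Let $X_1,\dots,X_n$ be independent symmetric $d\times d$ matrices with $0\preceq X_i\preceq I$ and $\sum_i\Eb X_i\succeq mI$. Then $\sum_iX_i\succeq(m/2)I$, except with probability at most $de^{-m/8}$.
\end{lemma}

\begin{lemma}[Volume bound; \citealp{wainwright2019}, Lemma~5.7]\label{lem:net}
A ball of radius $R$ in a $p$-dimensional normed space contains an $\eta$-net of itself with at most $(1+2R/\eta)^p$ points.
\end{lemma}

\end{document}
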